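# Cospectral Graphs and the Limits of Spectral K-Way Ratio-Cut Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chan, Schlag, and Zien bounded the k-way ratio-cut cost of a graph from below by the sum of its k smallest Laplacian eigenvalues. We ask how much better any function of the whole spectrum can do. Among connected simple graphs with at most n vertices and maximum degree at most Δ ≥ 4, we show that the largest ratio between the optimal costs of two cospectral graphs is $\min\{\sqrt{\Delta n/k},(n/k)^{2/3}\}$, up to a constant factor for fixed k and a factor $O(\log^2k)$ in general. The examples are explicit. They include cospectral 4-regular pairs in which one graph meets the eigenvalue bound within a constant factor, while the other exceeds it by a factor $\Omega(\sqrt{n/k})$. For fixed k and maximum degree 6, a ratio $\Omega(n^{1/3})$ remains possible when the two graphs also share their first k eigenvectors.**

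***Index Terms*—Ratio-cut metric, multiway partitioning, cospectral graphs, eigenvalue bounds, Cheeger inequality.**

## I. Introduction

A lower bound on the cost of a partition tells a designer when to stop looking for a better one. For the k-way ratio cut, Chan, Schlag, and Zien [1] obtained such a bound by adding the k smallest eigenvalues of the Laplacian, extending the two-way bound in [2]. They also proposed a normalized form of this sum as an index of how well a graph is structured for k-way partitioning.

The sum can be far below the optimum, as it is on a path. Such an example shows only that one formula is weak. There are two natural ways to look for a better one:

1) *More eigenvalues*—The sum discards $n-k$ eigenvalues, which might reveal whether a small eigenvalue comes from a small cut.
2) *The embedding*—The first k eigenvectors, and the directional cosines that [1] computes from them, might reveal the same thing.

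To limit every formula of either kind, one needs two graphs with exactly the same spectral data and very different optimal costs. This paper constructs such graphs. It has three main results, all for connected simple graphs with unit edge weights:

1) for every $k\ge2$, arbitrarily large cospectral 4-regular graphs whose optimal costs differ by a factor $\Omega(\sqrt{n/k})$, the smaller cost being within a constant factor of the bound of [1] (Corollary 1);
2) the largest possible ratio for every degree bound $\Delta\ge4$, up to a factor $O(\log^2k)$ (Theorem 3). For fixed k it is $\Theta(\sqrt n)$ with bounded degree and $\Theta(n^{2/3})$ with unrestricted degree; and
3) for fixed k, cospectral graphs of maximum degree 6 with identical k-dimensional embeddings whose optimal costs differ by a factor $\Omega(n^{1/3})$ (Theorem 4).

## II. Problem Formulation

Graphs are simple and have unit edge weights. The Laplacian $Q$ of an $n$-vertex graph has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$, and we write $\Lambda_k=\lambda_1+\dots+\lambda_k$. Two graphs are *cospectral* if these lists agree. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line. Logarithms have base 2.

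Let $E(S)$ be the number of edges with exactly one endpoint in $S$. The optimal k-way ratio-cut cost is

$$\operatorname{opt}_k(G)=\min\sum_{h=1}^k\frac{E(P_h)}{|P_h|},$$

where the minimum is over partitions into k nonempty parts. Theorem 2 of [1] states that $\operatorname{opt}_k(G)\ge\Lambda_k$. If $G$ is connected and $k\ge2$, then every $E(P_h)$ is at least 1, so

$$\operatorname{opt}_k(G)\ge\max\{\Lambda_k,\;k^2/n\}. \tag{1}$$

Consider the connected graphs with between $k$ and $n$ vertices and maximum degree at most $\Delta$. Define

$$\Gamma(n,k,\Delta)=\max\frac{\operatorname{opt}_k(H)}{\operatorname{opt}_k(G)}$$

over cospectral pairs $G,H$ in this class. The best lower bound that depends only on the spectrum is the least cost of a graph in the class with that spectrum. Thus $\Gamma$ is exactly the worst-case error factor of the best spectral lower bound.

Upper bounds on cuts come from Cheeger inequalities. The isoperimetric number $i(G)=\min_{0<|S|\le n/2}E(S)/|S|$ lies between $\operatorname{opt}_2/2$ and $\operatorname{opt}_2$, and it satisfies [3]

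$$i(G)\le\sqrt{2\Delta\lambda_2}. \tag{2}$$

Lee, Oveis Gharan, and Trevisan [4] and Louis *et al.* [5] proved multiway versions. Li [6] recently obtained the sharp one: there are k disjoint sets of conductance $O(\sqrt{\lambda\log k})$, where $\lambda$ is the kth normalized eigenvalue. Examples on which these inequalities are tight do not exclude better estimates from the rest of the spectrum. Guattery and Miller [7] and Gunluk and Oliveira [8] proved polynomial lower bounds of a different kind, against algorithms that threshold eigenvectors.

The closest earlier results known to us give constant ratios. Haemers [9] constructed cospectral regular graphs whose vertex connectivities differ by a factor approaching 2, and others whose edge connectivities differ by 1. Abiad *et al.* [10, Prop. 6.2] gave an infinite family of cospectral regular pairs in which one isoperimetric number is 1 and the other lies in $(1,2]$.

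The restriction to unit weights is what makes the problem difficult. Take nested partitions into $1,2,\dots,n$ parts, and let $\Pi_i$ be the matrix that averages over the parts of the ith. Then $\sum_{i<n}(\lambda_{i+1}-\lambda_i)(I-\Pi_i)$ is a weighted Laplacian with any prescribed spectrum, and it has $\operatorname{opt}_k=\Lambda_k$ for all k. This is essentially Soules's construction [11]. Its edge weights are in general far from 0 and 1.

## III. Cospectral Graphs With Different Ratio Cuts

A small eigenvalue can be caused by a narrow neck. It can also be caused by two large masses joined by a long, wide corridor. We use a duality that exchanges necks with masses. It preserves only part of the spectrum, so we build both graphs from the same components to match the remaining part.

### A. Layered Rings and Their Duals

A *profile* is a cyclic word $(v_1)[e_1](v_2)[e_2]\cdots(v_N)[e_N]$ of positive integers, with $N\ge3$, such that

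$$\max\{v_j,v_{j+1}\}\le e_j\le v_j+v_{j+1}. \tag{3}$$

It defines a graph as follows. The symbol $(v_j)$ gives a *layer* $X_j$, whose vertices are the binary strings of length $v_j$. The symbol $[e_j]$ gives a *bundle* of edges, one for each binary string of length $e_j$. The edge joins the prefix of that string in $X_j$ to its suffix in $X_{j+1}$.

By (3), the endpoints determine the string, so the graph is simple. Each bundle is biregular, with degrees $2^{e_j-v_j}$ and $2^{e_j-v_{j+1}}$. We also allow *filler* edges, which have both endpoints in one layer.

The space $\mathcal L$ of functions that are constant on each layer is invariant under $Q$. Hence so is $\mathcal L^\perp$, the space of functions that sum to zero on each layer.

Fix an integer $\sigma$. The *dual* $\mathsf W^*$ of a word $\mathsf W$ replaces each $(v)$ by $[\sigma-v]$ and each $[e]$ by $(\sigma-e)$, keeping the order. Thus small bundles become large layers, and $\mathsf W^{**}=\mathsf W$. The next lemma is a form of the classical duality for birth-and-death chains (see, e.g., [12]).

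*Lemma 1:* If a cyclic word and its dual are both profiles, their Laplacians have the same spectrum on the layer-constant functions.

*Proof:* Let $M=\operatorname{diag}(2^{v_j})$ and $W=\operatorname{diag}(2^{e_j})$, and let $(Bf)_j=f_{j+1}-f_j$ with cyclic indices. On $\mathcal L$ the Laplacian acts as $(M^{-1}B^T)(WB)$, and filler edges contribute nothing. For the dual, $M$, $W$, and $B$ are replaced by $2^\sigma W^{-1}$, $2^\sigma M^{-1}$, and $-B^T$. The result is $(WB)(M^{-1}B^T)$. The two products of a pair of square matrices have the same characteristic polynomial. □

### B. The Two Graphs

Fix integers $a,g,m\ge1$ and $t\ge2$. Put

$$b=2^a,\quad \gamma=2^g,\quad \sigma=3a+4g,\quad w=b\gamma^2,\quad K=2^\sigma=bw^2,\quad r=4g.$$

We use three *levels* $\ell_i=a+ig$, for $i=1,2,3$. Note that $2^{\ell_2}=w$ and $\ell_i\le ra$.

A *plateau* at level $\ell$ is a word that alternates between $(\ell)$ and $[\ell+a]$. It may begin or end with either symbol. The dual of a plateau at level $\ell_i$ is a plateau at level $\ell_{4-i}$.

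Plateaus are joined by *connectors*. There are three *lower* connectors, each beginning and ending with a bundle.

1) $\mathsf U$ leads from level $\ell_1$ to level $\ell_2$. It consists of $[\ell_1+a]$ followed by the pairs $(v)[v+a]$ for $v=\ell_1+1,\dots,\ell_2-1$.
2) $\mathsf D$ is the reversal of $\mathsf U$.
3) The *neck* $\mathsf N=\overline{\mathsf Z}\,[1]\,\mathsf Z$ leads from level $\ell_1$ back to level $\ell_1$. Here $\mathsf Z$ consists of $(1)[a+1]$ followed by the pairs $(v)[v+a]$ for $v=a+1,\dots,\ell_1-1$, and $\overline{\mathsf Z}$ is its reversal.

For $g=1$ both lists of pairs are empty.

The three *upper* connectors are the duals of these, and each begins and ends with a layer. The connector $\mathsf D^*$ leads from $\ell_2$ to $\ell_3$, $\mathsf U^*$ leads from $\ell_3$ to $\ell_2$, and $\mathsf N^*$ leads from $\ell_3$ to $\ell_3$. The center of $\mathsf N$ is a bundle of two edges. The center of $\mathsf N^*$ is a layer of $K/2$ vertices.

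The profile of $G$ consists of $m$ repetitions of the period

$$(\mathsf D\,\mathsf N\,\mathsf U)^t\;\;\mathsf D^*(\mathsf N^*)^t\,\mathsf U^*\;\;(\mathsf D^*\mathsf U^*)^{t-1}, \tag{4}$$

with a plateau of the appropriate level inserted between every two cyclically consecutive connectors. A *short* plateau has $2r+2$ or $2r+3$ symbols, whichever makes layers and bundles alternate. The $t-1$ plateaus between consecutive blocks $\mathsf{DNU}$ of a period are *long*, meaning that they have $2K/w$ additional symbols. All other plateaus are short.

The profile of $H$ is the dual of the profile of $G$. Its period is

$$(\mathsf D^*\mathsf N^*\mathsf U^*)^t\;\;\mathsf D\,\mathsf N^t\,\mathsf U\;\;(\mathsf D\,\mathsf U)^{t-1}, \tag{5}$$

with the long plateaus between consecutive blocks $\mathsf D^*\mathsf N^*\mathsf U^*$. Many vertices separate any two necks of $G$, while the necks in a period of $H$ are close together. The last factor in (4) and (5) makes each of the six connectors occur exactly $t$ times per period in both graphs.

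*Validity and degrees.* In both words, each bundle symbol exceeds each neighboring layer symbol by an amount between 0 and $a$. This holds by inspection for the plateaus and for the lower connectors, including their ends, and duality preserves it. It implies (3) for every bundle that touches a layer with $v\ge a$. The only other bundles occur in $(1)[1](1)$, which also satisfies (3). Both words are therefore profiles, and all degrees are at most $2b$.

When $a=1$, every layer has degree 2, 3, or 4, and the two-vertex layers have degree 3. In each layer of degree 2 or 3 we add the filler matching that flips the last bit. In each layer of degree 2 we also add the matching that flips the preceding bit. Both graphs become 4-regular. When $a>1$ we add no filler.

*Size and connectivity.* The short plateaus have $O(g)$ layers of size at most $b\gamma^3$, and a long plateau has $K$ further vertices. In a connector, the layer sizes are powers of two below $K$, each occurring at most twice. Hence each graph has between $mK$ and $CtmK$ vertices.

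Every plateau has at least $r+1$ layers. A step to the right along a plateau drops $a$ bits and appends $a$ arbitrary bits. Since $ra\ge\ell_i$, every vertex of the first layer of a plateau can reach every vertex of its last layer. Both graphs are therefore connected.

*Lemma 2:* $G$ and $H$ are cospectral.

*Proof:* By Lemma 1, it suffices to consider $\mathcal L^\perp$. We decompose each plateau into paths, as in the computation of the spectrum of de Bruijn graphs [13].

Consider a plateau at level $\ell$ with layers $X_1,\dots,X_y$, where $y\ge r+1$. Index the bits of $X_j$ by the window $I_j=\{ja+1,\dots,ja+\ell\}$. Vertices in consecutive layers are adjacent exactly when they agree in their common positions.

For a nonempty $S\subseteq I_j$, let $\chi_{S,j}(x)=(-1)^{\sum_{i\in S}x_i}$ on $X_j$, extended by zero to the other layers. These functions form an orthogonal basis of the sum-zero functions on $X_j$. Put $\chi_{S,j}=0$ when $S\not\subseteq I_j$. A layer with $1<j<y$ has degree $2b$ and no filler. Summing over the free bits gives

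$$Q\chi_{S,j}=b\,(2\chi_{S,j}-\chi_{S,j-1}-\chi_{S,j+1})\qquad(1<j<y). \tag{6}$$

The same computation describes the action across the bundles from $X_1$ to $X_2$ and from $X_y$ to $X_{y-1}$.

The set $J(S)=\{j\in\mathbb Z:S\subseteq I_j\}$ is an interval of at most $\lceil\ell/a\rceil\le r$ integers. It cannot contain both 1 and $y$. If it contains 1, assign all the functions $\chi_{S,j}$ to the preceding connector. If it contains $y$, assign them to the following connector.

For each connector, take the span of its assigned functions and the sum-zero functions on its own layers. This span includes all sum-zero functions on the nearest layer of each adjacent plateau. Biregular bundles and filler edges send sum-zero functions to sum-zero functions, so by (6) the span is invariant. Its functions vanish on the far end layers of both plateaus. The matrix of $Q$ on it therefore depends only on which of the six connectors it belongs to. These spaces contribute the same eigenvalues to $G$ and to $H$.

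Each remaining set $S$ has $J(S)\subseteq\{2,\dots,y-1\}$. By (6), it contributes the tridiagonal block of order $i=|J(S)|$ with diagonal entries $2b$ and off-diagonal entries $-b$. By translation, the number of sets $S$ for which $J(S)$ is a given interval of $i$ integers is a number $\nu_{\ell,i}$ that does not depend on the position of the interval. The plateau thus contributes

$$(y-1-i)\,\nu_{\ell,i}$$

blocks of order $i$, for $1\le i\le r$. The total contribution of a level depends only on its number of plateaus and its total number of plateau layers.

In both graphs, a period has $2t$ plateaus at each level. A short plateau has $r+2$ layers if it lies between two lower connectors, and $r+1$ layers otherwise. The totals at levels $\ell_1$ and $\ell_3$ are therefore $2t(r+2)$ and $2t(r+1)$ in both graphs. At level $\ell_2$, each of (4) and (5) has $t-1$ plateaus between two lower connectors and $t-1$ long plateaus. Both totals equal $2t(r+1)+(t-1)(1+K/w)$. □

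### C. Ratio Cuts of the Two Graphs

In each period of $H$, delete the two central edges of the first neck. This divides $H$ into $m$ *strips*. Read from left to right with the plateaus omitted, a strip is

$$\mathsf Z\;\mathsf N^{t-1}\,\mathsf U\,(\mathsf D\,\mathsf U)^{t-1}\;\;(\mathsf D^*\mathsf N^*\mathsf U^*)^t\;\;\mathsf D\;\overline{\mathsf Z}. \tag{7}$$

Choose a long plateau in each strip. Call its first layer $Y_0$, and call its last layer $Y$ the *hub* of the strip. We bound the cuts of a strip by the standard congestion method (see, e.g., [14]).

*Lemma 3:* If a set $S$ of vertices of a strip contains at most half of the hub, then at least $c|S|/(tw)$ edges of the strip leave $S$.

*Proof:* Start one random walk at every vertex of the strip. A walk that starts in $Y_0$ or to its left moves right until it reaches $Y$. Any other walk moves left to $Y_0$ and then right to $Y$. Each step uses a uniformly random edge in the required direction. The passage from $Y_0$ to $Y$ replaces all bits by fresh random bits, so every walk ends at a uniform vertex of $Y$.

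By biregularity, all edges of a bundle have the same expected number of traversals, which we call their *load*. Each walk crosses a bundle at most twice. A bundle outside the chosen plateau is crossed only by the walks that start on its far side, the side away from that plateau. There are three cases.

1) *The bundle lies in $(\mathsf D^*\mathsf N^*\mathsf U^*)^t$ or in a plateau inside or adjacent to this part.* It has at least $2^{\ell_2+a}=bw$ edges, and the strip has $O(tK)$ vertices. The load is $O(tK/(bw))=O(tw)$.
2) *The bundle lies in $\mathsf Z$, $\overline{\mathsf Z}$, or a neck.* By (7), its far side has $O(tg)$ layers, each of size at most $2^{\ell_1}=b\gamma$. The load is $O(tgb\gamma)=O(tw)$, because $g\le\gamma$.
3) *The bundle lies elsewhere.* It has at least $2^{\ell_1+a}\ge g$ edges. Its far side has $O(tg)$ layers, each of size at most $w$. The load is again $O(tw)$.

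Each walk that starts in $S$ ends outside $S$ with probability at least $1/2$. The loads of the edges leaving $S$ therefore add up to at least $|S|/2$. □

*Theorem 1:* The graphs $G$ and $H$ are connected and cospectral. They have between $mK$ and $CtmK$ vertices and maximum degree at most $2b$, and they are 4-regular if $a=1$. They satisfy $\lambda_{m+1}\ge c/(t^2K)$, and for $m<k\le tm$,

$$\frac{c(k-m)}{t^2K}\le\Lambda_k\le\operatorname{opt}_k(G)\le\frac{4k}{K},\qquad \operatorname{opt}_k(H)\ge\frac{c(k-m)}{t}\sqrt{\frac bK}. \tag{8}$$

*Proof:* Only the inequalities remain to be proved. The centers of the $tm$ necks divide $G$ into arcs. By (4), each arc contains a long plateau or $t\ge2$ copies of $\mathsf N^*$, so it has at least $K$ vertices. Cutting at any $k$ of these centers gives $k$ parts, each with four boundary edges. Hence $\operatorname{opt}_k(G)\le4k/K$.

In a k-way partition of $H$, at most $m$ parts contain more than half of some hub. For any other part $P$, apply Lemma 3 to its intersection with each strip. This gives $E(P)\ge c|P|/(tw)$. Since $1/w=\sqrt{b/K}$, the last inequality in (8) follows.

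Lemma 3 applies to at least one side of every cut of a strip. Each strip therefore has isoperimetric number at least $c/(tw)$. By (2), its second eigenvalue is at least $c/(t^2w^2b)=c/(t^2K)$. Restoring the deleted edges does not decrease any eigenvalue, so $\lambda_{m+1}\ge c/(t^2K)$. Finally, $\Lambda_k\ge(k-m)\lambda_{m+1}$. □

Taking $a=1$, $t=2$, and $m=\lceil k/2\rceil$ gives $k-m\ge k/3$ and $n=\Theta(kK)$.

*Corollary 1:* For every $k\ge2$ there are arbitrarily large $n$ and connected cospectral 4-regular graphs $G,H$ on $n$ vertices with

$$\Lambda_k=\Theta(k^2/n),\qquad \operatorname{opt}_k(G)\le C\Lambda_k,\qquad \operatorname{opt}_k(H)\ge c\sqrt{n/k}\;\Lambda_k.$$

The pairs for $k=2$ have $i(G)=O(1/n)$ and $i(H)=\Omega(1/\sqrt n)$.

Since these graphs are regular, their adjacency spectra and normalized Laplacian spectra also agree. The bound of [1] is too small on $H$ by a factor $\Omega(\sqrt{n/k})$, yet no valid lower bound computed from these spectra improves it by more than a constant factor. The structure index of [1] takes the same values on $G$ and $H$.

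## IV. From Eigenvalue Sums to Partitions

To show that Theorem 1 is nearly extremal, we need upper bounds on $\operatorname{opt}_k$. For fixed k and bounded degree, the inequalities of [4] and [6] suffice. For growing k we need a bound in terms of $\Lambda_k$, which may be much smaller than $k\lambda_k$. For large degree we must also use the absence of parallel edges.

Write $R(f)=f^TQf/f^Tf$ for the Rayleigh quotient.

### A. Random Prototypes

The heuristic of [1] grows its parts around k prototype vertices, chosen for their magnitude and near orthogonality in the embedding. We choose the prototypes at random with the same preferences. The use of Gaussian projections and smooth cutoffs follows [4] and [5].

*Lemma 4:* For a connected graph and $2\le k\le n$, there are nonzero nonnegative functions $f_1,\dots,f_k$ with disjoint supports such that $\sum_hR(f_h)\le C\Lambda_k\log^2k$.

*Proof:* Let the columns of $V$ be the first k orthonormal eigenvectors, and let $x_i$ be row $i$. No row is zero, because the first eigenvector is constant. Put $\mu_i=\|x_i\|^2$ and $u_i=x_i/\|x_i\|$. Then, for every unit vector $u$,

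$$\sum_i\mu_i=k,\qquad \sum_i\mu_i\langle u_i,u\rangle^2=1,\qquad \sum_{\text{edges }ij}\|x_i-x_j\|^2=\Lambda_k. \tag{9}$$

*Prototypes.* Choose a set $T$ of k vertices with probability equal to the squared determinant of the corresponding rows of $V$. For this distribution, the probability that $T$ contains a given set is the corresponding principal minor of $VV^T$ [15]. Thus $\Pr[p\in T]=\mu_p$ and, for $p\ne q$,

$$\Pr[p,q\in T]=\mu_p\mu_q\bigl(1-\langle u_p,u_q\rangle^2\bigr)\le\mu_p\mu_q\|u_p-u_q\|^2.$$

For $p\in T$, let $\delta_p=\min_{q\in T\setminus\{p\}}\|u_p-u_q\|$. Every $q$ with $\|u_p-u_q\|\le1$ has $\langle u_p,u_q\rangle\ge1/2$. By (9), the weights $\mu_q$ of these vertices add up to at most 4. Consequently

$$\Pr[p\in T,\ \delta_p\le\rho]\le4\rho^2\mu_p \tag{10}$$

for $\rho\le1$. For $\rho>1$ the same bound is trivial.

Put $\rho_0=1/(4\sqrt k)$. By (10), with probability at least $3/4$ all prototypes have $\delta_p>\rho_0$. Call the $O(\log k)$ numbers $2^j\rho_0<2$, $j\ge0$, *scales*. A prototype with $\delta_p>\rho_0$ receives the scale $\rho$ for which $\rho<\delta_p\le2\rho$.

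*Candidate functions.* Let $d=\lceil2\log k\rceil+1$. Let $\theta(s)=\cos(\pi s/2)$ for $|s|\le1$ and $\theta(s)=0$ otherwise. For $\alpha\in\mathbb Z^d$ and $y\in\mathbb R^d$, put $\theta_\alpha(y)=\prod_l\theta(y_l-\alpha_l)$.

The curve $s\mapsto(\theta(s-j))_{j\in\mathbb Z}$ consists of nonnegative unit vectors and has speed $\pi/2$. Inner products multiply over the $d$ coordinates, and $1-\prod_l\beta_l\le\sum_l(1-\beta_l)$ for $\beta_l\in[0,1]$. Hence

$$\sum_\alpha\theta_\alpha(y)^2=1,\qquad \sum_\alpha\bigl(\theta_\alpha(y)-\theta_\alpha(y')\bigr)^2\le\frac{\pi^2}4\|y-y'\|^2. \tag{11}$$

Independently of $T$, choose a $d\times k$ matrix $A$ with independent standard Gaussian entries. For each scale $\rho$ define

$$f_{\rho,\alpha}(i)=\|x_i\|\,\theta_\alpha(8Au_i/\rho).$$

By (11),

$$\mathbb E\sum_\alpha\bigl(f_{\rho,\alpha}(i)-f_{\rho,\alpha}(j)\bigr)^2\le(\|x_i\|-\|x_j\|)^2+\frac{16\pi^2d}{\rho^2}\|x_i\|\|x_j\|\|u_i-u_j\|^2.$$

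We also have $\|x_i-x_j\|^2=(\|x_i\|-\|x_j\|)^2+\|x_i\|\|x_j\|\|u_i-u_j\|^2$. Summing over the edges therefore gives

$$\mathbb E\sum_\alpha f_{\rho,\alpha}^TQf_{\rho,\alpha}\le\frac{16\pi^2d}{\rho^2}\Lambda_k. \tag{12}$$

*Selection.* A prototype $p$ with scale $\rho$ selects $\alpha$ with probability $\theta_\alpha(8Au_p/\rho)^2$ and takes $f_p=f_{\rho,\alpha}$. This function is positive at $p$. Given $A$, inequality (10) bounds the expected number of prototypes that take $f_{\rho,\alpha}$ by

$$16\rho^2\sum_p\mu_p\,\theta_\alpha(8Au_p/\rho)^2=16\rho^2\|f_{\rho,\alpha}\|^2.$$

This factor cancels the denominator of $R(f_{\rho,\alpha})$. By (12), each scale contributes $O(d\Lambda_k)$ to the expectation of $\sum_pR(f_p)$, where the sum is over prototypes that have a scale. By Markov's inequality, this sum is at most $C\Lambda_k\log^2k$ with probability at least $3/4$.

*Disjointness.* If $f_p(i)>0$, then $\|A(u_i-u_p)\|_\infty<\rho/4<\delta_p/4$. So if the supports of $f_p$ and $f_q$ meet, then

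$$\|A(u_p-u_q)\|_\infty<\tfrac12\|u_p-u_q\|.$$

Given $T$, this event has probability at most $2^{-d}$ for each pair. It occurs for some pair with probability at most $\binom k2 2^{-d}\le1/4$.

The three failure probabilities add up to at most $3/4$. Some outcome therefore gives k functions with the stated properties. □

### B. Threshold Cuts in Simple Graphs

The first bound below is the usual Cheeger estimate. The second uses the fact that few vertices span few edges. Its proof takes geometrically growing threshold sets, an idea also used by Kwok, Lau, and Lee [16].

*Lemma 5:* Let $f\ge0$ have a support of size $s\ge1$ in a simple graph of maximum degree at most $\Delta$. Let $\phi$ be the least value of $E(S)/|S|$ over nonempty subsets $S$ of the support. Then

$$\phi\le\sqrt{2\Delta R(f)}\qquad\text{and}\qquad \phi\le C\bigl(R(f)+s^{1/3}R(f)^{2/3}\bigr).$$

*Proof:* Integrating over the threshold sets of $f^2$ and applying the Cauchy–Schwarz inequality gives

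$$\phi\,f^Tf\le\sum_{\text{edges }ij}|f(i)^2-f(j)^2|\le\sqrt{f^TQf\cdot2\Delta f^Tf}.$$

This proves the first bound.

For the second, assume $\phi>0$ and put $\eta=\min\{1,\sqrt{\phi/s}\}$. Number the vertices so that $f(1)\ge f(2)\ge\cdots$, and set $f(j)=0$ for every integer $j>s$. Let $j_0=1$ and $j_{i+1}=\lceil(1+\eta)j_i\rceil$. All sums below run over the $i$ with $j_i\le s$. Let $\varepsilon_i$ be the length of the interval $F_i=[f(j_{i+1}),f(j_i)]$, and put

$$X=\sum_ij_i\varepsilon_i^2,\qquad Y=\sum_i(j_{i+1}-j_i)f(j_i)^2\ge f^Tf.$$

Suppose $\varepsilon_i>0$. The set on which $f$ exceeds the midpoint of $F_i$ has at least $j_i$ vertices, so at least $\phi j_i$ edges leave it. Fewer than $\eta j_i$ vertices have numbers strictly between $j_i$ and $j_{i+1}$. Since the graph is simple, at most $\eta^2j_i^2/4\le\phi j_i/4$ of the leaving edges have both endpoints among them.

For each other leaving edge, the interval between its two values of $f$ covers at least half of $F_i$. The intervals $F_i$ have disjoint interiors, so

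$$f^TQf\ge\sum_i\frac34\phi j_i\cdot\frac{\varepsilon_i^2}4=\frac3{16}\phi X.$$

Summation by parts and the inequality $\eta j_i\le j_{i+1}-j_i$ give

$$Y=\sum_i(j_{i+1}-1)\bigl(f(j_i)^2-f(j_{i+1})^2\bigr)\le4\sum_ij_i\varepsilon_if(j_i)\le4\sqrt{XY/\eta}.$$

Thus $Y\le16X/\eta$ and $R(f)\ge3\phi\eta/256$. The two possible values of $\eta$ give the two terms of the bound. □

*Theorem 2:* Let $H$ be a connected simple graph with $n$ vertices and maximum degree at most $\Delta$. For $2\le k\le n$,

$$\operatorname{opt}_k(H)\le C\min\Bigl\{\sqrt{\Delta k\Lambda_k}\,\log k,\ \ \bigl(\Lambda_k+n^{1/3}\Lambda_k^{2/3}\bigr)\log^2k\Bigr\}. \tag{13}$$

*Proof:* Apply Lemma 5 to the functions of Lemma 4, obtaining disjoint nonempty sets $S_1,\dots,S_k$. The support sizes $s_h$ add up to at most $n$. By Hölder's inequality,

$$\sum_h\sqrt{R(f_h)}\le\Bigl(k\sum_hR(f_h)\Bigr)^{1/2},\qquad \sum_hs_h^{1/3}R(f_h)^{2/3}\le n^{1/3}\Bigl(\sum_hR(f_h)\Bigr)^{2/3}.$$

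So $\sum_hE(S_h)/|S_h|$ satisfies both bounds in (13).

Let $S_k$ be the largest set, and add all uncovered vertices to it. The enlarged set has at most $\sum_{h<k}E(S_h)$ boundary edges and is at least as large as every $S_h$. The resulting partition costs at most $2\sum_{h<k}E(S_h)/|S_h|$. □

## V. Limits of Spectral Bounds

### A. The Whole Spectrum

*Theorem 3:* Let $\Delta\ge4$ and $2\le k\le n$, and put $\Psi=\min\{\sqrt{\Delta n/k},\,(n/k)^{2/3}\}$. Then

$$c\,\Psi\le\Gamma(n,k,\Delta)\le C\,\Psi\log^2k.$$

Moreover, on every connected simple $n$-vertex graph of maximum degree at most $\Delta$, the bound (1) is within a factor $C\Psi\log^2k$ of $\operatorname{opt}_k$.

*Proof:* Let $\beta=\max\{\Lambda_k,k^2/n\}$. Then

$$\beta\ge\Lambda_k,\qquad \beta\ge\Lambda_k^{1/2}(k^2/n)^{1/2},\qquad \beta\ge\Lambda_k^{2/3}(k^2/n)^{1/3}.$$

Substituting these in (13) gives $\operatorname{opt}_k(H)\le C\beta\Psi\log^2k$, which is the last assertion. Every graph $G$ cospectral with $H$ has $\operatorname{opt}_k(G)\ge\beta$ by (1). Since $\Psi$ increases with $n$, the upper bound on $\Gamma$ follows.

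For the lower bound, use Theorem 1 with $t=2$ and $m=\lceil k/2\rceil$. The graphs have at most $C_0kK$ vertices for an absolute constant $C_0$, and

$$\operatorname{opt}_k(H)/\operatorname{opt}_k(G)\ge c\sqrt{bK}.$$

Put $s=n/(C_0k)$. If $s<128$, then $\Psi=O(1)$ and the trivial bound $\Gamma\ge1$ suffices.

Otherwise, let $b$ be the largest power of two not exceeding $\min\{\Delta/2,(s/16)^{1/3}\}$. Then let $\gamma$ be the largest power of two with $K=b^3\gamma^4\le s$. Both $b$ and $\gamma$ are at least 2, and $K>s/16$. The graphs have at most $n$ vertices and maximum degree at most $\Delta$, and $\sqrt{bK}\ge c\Psi$. □

### B. The Spectrum Together With the Embedding

A product with a long path makes the lowest eigenvectors independent of the other factor. Guattery and Miller [7] used this device against threshold algorithms. Applied to our pair, it makes the embeddings agree as well as the spectra. In this subsection, implicit constants may depend on $t$.

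*Theorem 4:* For every fixed $t\ge2$ there are arbitrarily large $n$ and connected cospectral graphs $G',H'$ of maximum degree 6 on the same $n$ vertices with the following properties. Their $t$ smallest eigenvalues are simple and have the same eigenvectors in both graphs. For all $2\le k\le t$,

$$\Lambda_k=\Theta(n^{-2/3}),\qquad \operatorname{opt}_k(G')=\Theta(n^{-2/3}),\qquad \operatorname{opt}_k(H')=\Omega(n^{-1/3}).$$

*Proof:* Take $G,H$ from Theorem 1 with $a=m=1$, and identify their vertex sets in any way. They satisfy $\lambda_2\ge c/(t^2K)$. Choose an integer $L=\Theta(\sqrt K)$ with $L>t$ and $(\pi t/L)^2<\lambda_2$. Let $G'$ and $H'$ be the Cartesian products of $G$ and $H$ with the path on $L$ vertices. Then $n=\Theta(K^{3/2})$.

The eigenvalues of a Cartesian product are the pairwise sums of the eigenvalues of its factors, so $G'$ and $H'$ are cospectral. The path has the simple eigenvalues $4\sin^2(\pi j/(2L))$ for $0\le j<L$. By the choice of $L$, the first $t$ of these are the $t$ smallest eigenvalues of each product, and they remain simple. Their eigenvectors depend only on the path coordinate, so they agree in $G'$ and $H'$. This also gives $\Lambda_k=\Theta(1/K)$.

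Repeating a partition of $G$ along the path preserves its cost. Hence $\Lambda_k\le\operatorname{opt}_k(G')\le4k/K$.

For the last bound, consider the following property of a graph on $N$ vertices, where the variance is taken under the uniform measure:

$$E(S)\ge\kappa\,|S|\,(1-|S|/N)=\kappa N\operatorname{Var}(1_S)\quad\text{for all }S. \tag{14}$$

Since $H$ consists of one strip, Lemma 3 gives (14) for $H$ with $\kappa=\Omega(K^{-1/2})$. The path satisfies (14) with $\kappa=4/L=\Omega(K^{-1/2})$.

The variance of a function of two independent coordinates is at most the sum of its expected variances in each coordinate separately (the Efron–Stein inequality [17]). Summing (14) over all copies of the two factors therefore shows that $H'$ satisfies (14) with the smaller of the two constants. Every k-way partition of $H'$ then costs at least

$$\kappa\sum_h(1-|P_h|/n)=\kappa(k-1)=\Omega(K^{-1/2}).\qquad\square$$

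For $k\le t$, the two graphs have the same matrix of directional cosines in the sense of [1]. Even with all $n$ eigenvalues, this matrix does not tell whether the optimum is of order $\Lambda_k$ or at least of order $\sqrt{\Lambda_k}$. The theorem does not restrict a method that also inspects the edges, as the heuristic of [1] does when it assigns its remaining vertices.

## VI. Conclusion

For fixed k, the Laplacian spectrum of a connected simple graph determines its optimal k-way ratio cut to within a factor $\Theta(\min\{\sqrt{\Delta n},n^{2/3}\})$ in the worst case, for every degree bound $\Delta\ge4$. The eigenvalue sum of Chan, Schlag, and Zien achieves this order once it is combined with the elementary bound $k^2/n$. The other $n-k$ eigenvalues can improve its worst-case accuracy by at most a factor $O(\log^2k)$.

We have not determined whether a factor growing with k is necessary in Theorem 3. For bounded-degree graphs that also share a fixed number of their lowest eigenvectors, the largest ratio lies between the orders $n^{1/3}$ and $n^{1/2}$, and its exact order remains open.

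## References

[1] P. K. Chan, M. D. F. Schlag, and J. Y. Zien, "Spectral K-way ratio-cut partitioning and clustering," *IEEE Trans. Computer-Aided Design*, vol. 13, pp. 1088–1096, 1994.

[2] L. Hagen and A. B. Kahng, "New spectral methods for ratio cut partitioning and clustering," *IEEE Trans. Computer-Aided Design*, vol. 11, pp. 1074–1085, 1992.

[3] B. Mohar, "Isoperimetric numbers of graphs," *J. Combin. Theory Ser. B*, vol. 47, pp. 274–291, 1989.

[4] J. R. Lee, S. Oveis Gharan, and L. Trevisan, "Multiway spectral partitioning and higher-order Cheeger inequalities," *J. ACM*, vol. 61, no. 6, art. 37, 2014.

[5] A. Louis, P. Raghavendra, P. Tetali, and S. Vempala, "Many sparse cuts via higher eigenvalues," in *Proc. 44th ACM Symp. Theory of Computing*, 2012, pp. 1131–1140.

[6] Y. Li, "A sharp higher-order Cheeger inequality," arXiv:2609.35369, 2026.

[7] S. Guattery and G. L. Miller, "On the quality of spectral separators," *SIAM J. Matrix Anal. Appl.*, vol. 19, pp. 701–719, 1998.

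[8] K. Gunluk and T. Oliveira, "Polynomial lower bounds on eigenvector sweeps for sparsest cut," arXiv:2612.36995, 2026.

[9] W. H. Haemers, "Cospectral pairs of regular graphs with different connectivity," arXiv:1904.05936, 2019.

[10] A. Abiad, N. van de Berg, E. Juliano, H. Reijnders, R. Simoens, T. van Veluw, and J. Wittebol, "The edge-isoperimetric number of graphs and their powers," arXiv:2601.17519, 2026.

[11] G. W. Soules, "Constructing symmetric nonnegative matrices," *Linear and Multilinear Algebra*, vol. 13, pp. 241–251, 1983.

[12] H. Dette, J. A. Fill, J. Pitman, and W. J. Studden, "Wall and Siegmund duality relations for birth and death chains with reflecting barrier," *J. Theoret. Probab.*, vol. 10, pp. 349–374, 1997.

[13] C. Delorme and J.-P. Tillich, "The spectrum of de Bruijn and Kautz graphs," *European J. Combin.*, vol. 19, pp. 307–319, 1998.

[14] A. Sinclair, "Improved bounds for mixing rates of Markov chains and multicommodity flow," *Combin. Probab. Comput.*, vol. 1, pp. 351–370, 1992.

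[15] R. Lyons, "Determinantal probability measures," *Publ. Math. IHÉS*, vol. 98, pp. 167–212, 2003.

[16] T. C. Kwok, L. C. Lau, and Y. T. Lee, "Improved Cheeger's inequality and analysis of local graph partitioning using vertex expansion and expansion profile," *SIAM J. Comput.*, vol. 46, pp. 890–910, 2017.

[17] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, pp. 586–596, 1981.
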